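# Zero-Error Sum Modulo Two with a Common Observation: When Subtracting a Guess Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters observe $(X,Z)$ and $(Y,Z)$, where the bits $X$ and $Y$ are independent given a finite-valued $Z$. They use variable-length codes so that a receiver can compute $X\oplus Y$ with zero error. The simplest use of $Z$ is to subtract the same guess $\phi(Z)$ from both bits and compress the residuals separately. We prove that this scheme is sum-rate optimal whenever the same bit is at least as predictable as the other for every value of $Z$. This includes all conditionally i.i.d. sources. The scheme is also optimal when the bits share a most likely value for every value of $Z$ and the residuals are nonnegatively correlated. For both classes, and without the correlation assumption, we determine the largest possible equivocation of $Z$ at the receiver. Examples show that the scheme is not optimal for all sources.

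## I. Introduction

Körner and Marton [1] showed that the modulo two sum of two separately encoded bits can sometimes be computed at a lower sum-rate than Slepian and Wolf [2] need to recover the bits themselves. Ahlswede and Han [3] combined the two schemes, and Nair and Wang [4] gave lower bounds beyond the cut-set bound. Tsujino and Watanabe [5] recently studied when multi-letter versions of the combined scheme improve on Slepian–Wolf coding. These works allow a vanishing probability of error.

Sefidgaran and Tchamkerten [6] introduced a zero-error, variable-length variant in which both transmitters also see a variable $Z$ such that $X-Z-Y$ is a Markov chain. They obtained a sum-rate lower bound by bounding the equivocation of $Z$ at the receiver. They noted that it is tight in three degenerate cases: independent $(X,Y,Z)$, constant $X$, and $X=Y=Z$. In related zero-error work, Tripathy and Ramamoorthy [7] gave outer bounds for this network with independent uniform sources and general functions. Zhang, Yang, and Guang [8] found the fixed-length rate region when one transmitter sees everything the other does.

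There is an obvious way to use the common observation. Both transmitters subtract the same guess $\phi(Z)$ from their bits and entropy-code the residuals, and the guess cancels in the sum. We ask when this is optimal. There are many ways one might hope to do better: the guess could depend on the whole block, a transmitter could describe part of $Z$, or the code could exploit the correlation between the residuals.

We show that none of this helps for *ordered* sources, in which the same bit is at least as predictable as the other for every value of $Z$. For instance, if $X$ and $Y$ are i.i.d. given $Z$, the optimal sum-rate is
$$2h_b(P_e),$$
where $h_b$ is the binary entropy and $P_e$ is the least error probability in guessing $X$ from $Z$. The scheme is also optimal for *concordant* sources, in which the two bits share a most likely value for every value of $Z$, under a condition that holds whenever the residuals are nonnegatively correlated. For all ordered and all concordant sources, we find the exact maximum of the equivocation bounded in [6]. For other sources we give only bounds, and we do not determine the sum-rate of the concordant example studied in [6, Sec. III].

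The converse runs one code on two copies of the source that share $Z$. The copies are coupled so as to cancel the dependence that $Z$ creates between them. If the code saved anything over the simple scheme, revealing the sum of the copies would double the saving, and this can be repeated indefinitely.

Several ingredients have precedents. Mixing the messages of two copies is the idea behind [6, Lemma 2], and conditioning on the function value is used in [7]. The recursion with factor two is adapted from the converse of Sun and Jafar for private information retrieval [9]. Conditioning two copies on their sum is also central in [10].

Section II sets up the problem. Section III states the result for ordered sources, and Section IV proves it. Section V treats concordant and arbitrary sources.

## II. Preliminaries

The source is a triple $(X,Y,Z)$ with $X,Y$ binary, $Z$ finite-valued, and $X-Z-Y$. Every value $z$ is assumed to have positive probability. Write $S\triangleq X\oplus Y$. Boldface denotes $n$ i.i.d. copies of the variables under consideration, and logarithms are in base two.

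The transmitters choose indices $M_1=m_1(\mathbf X,\mathbf Z)$ and $M_2=m_2(\mathbf Y,\mathbf Z)$ and send them with uniquely decodable binary codes. We write $M\triangleq(M_1,M_2)$. A scheme is *zero-error* if its decoder satisfies $\mathcal D(M_1,M_2)=\mathbf S$ with probability one. The optimal sum-rate $R^*$ is the least asymptotic expected total length per source symbol of such schemes. By unique decodability, the expected total length is at least $H(M_1)+H(M_2)$. Huffman codes come within two bits of this value.

Given $\mathbf z$, each encoder of a zero-error scheme is injective on its inputs of positive probability [6, proof of Lemma 1]. Hence
$$H(\mathbf Z|M)=nH(X,Y,Z)-H(M). \tag{1}$$
Let $\Delta_n$ be the maximum of the equivocation $\frac1nH(\mathbf Z|M)$ over zero-error schemes of blocklength $n$.

The *bias* of a bit $A$ is $\mathbb E(-1)^A$. The biases of $X$ and $Y$ given $Z=z$ are denoted by $\rho_z$ and $\sigma_z$.

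For $\phi:\mathcal Z\to\{0,1\}$, define the residuals
$$X_\phi\triangleq X\oplus\phi(Z),\qquad Y_\phi\triangleq Y\oplus\phi(Z).$$
The *shift scheme* $M_1=\mathbf X_\phi$, $M_2=\mathbf Y_\phi$ is zero-error, so
$$R^*\le H(X_\phi)+H(Y_\phi),\qquad \Delta_n\ge H(Z|X_\phi,Y_\phi). \tag{2}$$

Three lower bounds on $R^*$ appear in [6]. The first is the cut-set bound
$$\max\big(H(X|Z)+H(Y|Z),\,H(S)\big). \tag{3}$$
The second extends the bound of Nair and Wang. It is the larger of
$$H(X,Y,Z)+\min_{U-(X,Z)-Y}\big[H(S|U)-H(Y,Z|U)\big] \tag{4}$$
and the same expression with $X$ and $Y$ exchanged. The third is the main result of [6].

None of the three can exceed $H(X_\phi,Y_\phi)$, for any $\phi$. This is immediate for (3). For (4), take $U=X_\phi$. The third is proved as a lower bound on $\frac1nH(M)$, which equals $H(X_\phi,Y_\phi)$ for the shift scheme.

## III. Main Result

Call the source *ordered* if, possibly after exchanging the transmitters,
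$$|\rho_z|\ge|\sigma_z|\quad\text{for all }z. \tag{5}$$
Equivalently, $H(X|Z=z)\le H(Y|Z=z)$ for all $z$.

**Theorem 1.** *Suppose (5) holds, and let $\phi(z)$ be a most likely value of $X$ given $Z=z$. Then every zero-error scheme, of any blocklength $n$, satisfies*
$$H(M_1,M_2)\ge nH(X_\phi,Y_\phi), \tag{6}$$
$$H(M_1)+H(M_2)\ge nH(X_\phi)+nH(Y_\phi). \tag{7}$$
*Consequently,*
$$R^*=H(X_\phi)+H(Y_\phi)\qquad\text{and}\qquad\Delta_n=H(Z|X_\phi,Y_\phi).$$

Ordered sources include all conditionally i.i.d. sources and the three tight cases of [6]. For binary $Z$, they make up half of the parameters $(\rho_0,\sigma_0,\rho_1,\sigma_1)\in[-1,1]^4$.

For an ordered source, each bound of Section II falls short of $R^*$ by at least $I(X_\phi;Y_\phi)$. Slepian–Wolf coding of the residuals achieves $H(X_\phi,Y_\phi)$ with vanishing error, so insisting on zero error also costs at least $I(X_\phi;Y_\phi)$. For conditionally i.i.d. sources, this quantity is positive unless $|\rho_Z|$ is constant.

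As an example, let $X$ and $Y$ be independent fair bits when $Z=1$, and let both be zero when $Z=0$. With $p=P(Z=1)$, Theorem 1 gives $R^*=2h_b(p/2)$.

| $p$ | Cut-set (3) | Nair–Wang (4) | Ceiling $H(X_\phi,Y_\phi)$ on all three bounds | $R^*$ |
|---|---|---|---|---|
| 1/4 | 0.544 | 0.794 | 0.993 | 1.087 |
| 1/2 | 1.000 | 1.311 | 1.549 | 1.623 |
| 3/4 | 1.500 | 1.704 | 1.880 | 1.909 |

The proof uses the Markov chain only through the fact that the support of $(X,Y)$ given $Z=z$ is a product set. Theorem 1 therefore also holds for every full-support source satisfying (5), Markov or not.

## IV. Proofs

Fix a zero-error scheme of blocklength $n$. By a *coupling* we mean any triple $(X,Y,Z)$ whose $(X,Z)$ and $(Y,Z)$ marginals are those of the source. We run the scheme on $n$ i.i.d. copies of a coupling and compute entropies accordingly.

Two facts will be used throughout. First, $H(M_1)$ and $H(M_2)$ are the same for all couplings. Second, the scheme is zero-error for every coupling, because under the source $p(x,z)>0$ and $p(y,z)>0$ imply $p(x,y,z)>0$. Thus every coupling satisfies
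$$H(M_1)+H(M_2)\ge H(M)=nH(S)+H(M|\mathbf S). \tag{8}$$

**Proof of Theorem 1.** The last term in (8) is controlled by the following lemma, which we prove after the theorem.

**Lemma 1.** *Let $(X,Y,Z)$ be a coupling, let $K$ be a finite-valued variable jointly distributed with it, and let $E=X\oplus f(Z,K)$ for some binary function $f$. If $P(E=1|Z,K)\le1/2$ almost surely, then*
$$H(M|\mathbf K)\ge nH(E|K).$$

Replacing $(X,Y)$ by $(X_\phi,Y_\phi)$ is a relabeling that each transmitter can perform and undo, and it preserves $S$. We may therefore assume $\phi\equiv0$. With $a_z\triangleq P(X=1|Z=z)$ and $b_z\triangleq P(Y=1|Z=z)$, the hypothesis becomes
$$a_z\le\min(b_z,1-b_z). \tag{9}$$

*i. A bound for every coupling.* Let $q_z$ be the law of $(X,Y)$ given $Z=z$ under a coupling. By (9),
$$q_z(0,0)-q_z(1,1)=1-a_z-b_z\ge0,$$
$$q_z(0,1)-q_z(1,0)=b_z-a_z\ge0.$$
Hence $P(X=1|Z,S)\le1/2$. Lemma 1 with $K=S$ and $f\equiv0$, together with (8), gives
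$$H(M)\ge nH(S)+nH(X|S)=nH(X,Y). \tag{10}$$
Taking the source itself as the coupling proves (6).

*ii. A coupling with independent bits.* Let $b\triangleq\mathbb E\,b_Z$ and set
$$
\begin{aligned}
q_z(1,1)&=a_zb, & q_z(1,0)&=a_z(1-b),\\
q_z(0,1)&=b_z-a_zb, & q_z(0,0)&=1-a_z-b_z+a_zb.
\end{aligned}
$$
These numbers are nonnegative by (9) and have the required marginals. Averaging over $Z$ gives $P(X=Y=1)=P(X=1)P(Y=1)$. Thus $X$ and $Y$ are independent under this coupling, and (8) and (10) yield (7).

The values of $R^*$ and $\Delta_n$ follow from (1), (2), (6), and (7). ∎

**Proof of Lemma 1.** We need one inequality about two copies of the source.

**Lemma 2.** *Let $(X,Y,Z)$ and $(X',Y',Z)$ be couplings with the same $Z$, jointly distributed with a finite-valued $K$. Let $M$ and $M'$ be the corresponding index pairs, and let $W\triangleq X\oplus X'$. Then*
$$H(M|\mathbf K)+H(M'|\mathbf K)\ge nH(W|K)+H(M|\mathbf K,\mathbf W).$$

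For variables satisfying the hypotheses of Lemma 1, define the *saving*
$$\delta(K)\triangleq H(E|K)-\tfrac1nH(M|\mathbf K).$$
Since $E$ is a bit, $\delta(K)\le1$. We construct a bit $W$ such that the hypotheses still hold with $(K,W)$ in place of $K$, for the same $E$, and
$$\delta(K,W)\ge2\delta(K). \tag{11}$$
Repeating the construction $j$ times then gives $\delta(K)\le2^{-j}$ for every $j$, which proves the lemma.

For $(z,k)$ of positive probability, write
$$e\triangleq P(E=1|Z=z,K=k)\le\tfrac12,\qquad \theta\triangleq P(E=1|K=k).$$
Generate a bit $E'$ from $(E,Z,K)$ so that, given $(Z,K)=(z,k)$, the pair $(E,E')$ has the law
$$
\begin{array}{c|cc}
 & E'=0 & E'=1\\ \hline
E=0 & 1-2e+e\theta & e(1-\theta)\\
E=1 & e(1-\theta) & e\theta
\end{array} \tag{12}
$$
The entries are nonnegative because $e\le1/2$, and both marginals are Bernoulli$(e)$.

Set $X'\triangleq E'\oplus f(Z,K)$. Draw $Y'$ from the conditional law of $Y$ given $(X,Z,K)$, evaluated at $(X',Z,K)$. Then $(X',Y',Z,K)$ has the same law as $(X,Y,Z,K)$, and $W=X\oplus X'=E\oplus E'$.

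The law (12) has two further properties.

First, its entries are affine in $e$, and the mean of $e$ given $K=k$ is $\theta$. Averaging over $Z$ gives the entries $(1-\theta)^2$, $\theta(1-\theta)$, $\theta(1-\theta)$, and $\theta^2$. So $E$ and $E'$ are i.i.d. given $K$, and
$$2H(E|K)=H(E,E'|K)=H(W|K)+H(E|K,W). \tag{13}$$

Second, $P(E=1|Z,K,W)\le1/2$. For $W=1$ this holds because the off-diagonal entries are equal. For $W=0$ it holds because $e\theta\le1-2e+e\theta$. Hence $(K,W)$ satisfies the hypotheses of the lemma.

Finally, $H(M'|\mathbf K)=H(M|\mathbf K)$, so Lemma 2 gives
$$\tfrac2nH(M|\mathbf K)\ge H(W|K)+\tfrac1nH(M|\mathbf K,\mathbf W).$$
Subtracting this from (13) gives (11). ∎

**Proof of Lemma 2.** The mixed triple $(X',Y,Z)$ is also a coupling, and its indices are $(M_1',M_2)$. Therefore, with probability one,
$$\mathcal D(M_1,M_2)\oplus\mathcal D(M_1',M_2)=(\mathbf X\oplus\mathbf Y)\oplus(\mathbf X'\oplus\mathbf Y)=\mathbf W.$$
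Thus $\mathbf W$ is a function of $(M,M')$, and
$$
\begin{aligned}
H(M|\mathbf K)+H(M'|\mathbf K)&\ge H(M,M'|\mathbf K)\\
&\ge H(M,\mathbf W|\mathbf K)\\
&=nH(W|K)+H(M|\mathbf K,\mathbf W). \qquad∎
\end{aligned}
$$

## V. Generalizations of Theorem 1

We now allow the more predictable bit to change with $Z$. Call the source *concordant* if $\rho_z\sigma_z\ge0$ for all $z$. This means that $X$ and $Y$ have a common most likely value given each $z$. The case where $\rho_z\sigma_z\le0$ for all $z$ reduces to this one by complementing $Y$.

**Theorem 2.** *Suppose the source is concordant. Let $\phi(z)$ be a common most likely value of $X$ and $Y$ given $Z=z$, and let $r\triangleq\mathbb E|\rho_Z|$ and $t\triangleq\mathbb E|\sigma_Z|$.*

*(a) Every zero-error scheme satisfies (6). Hence $\Delta_n=H(Z|X_\phi,Y_\phi)$ for all $n$.*

*(b) If, in addition,*
$$\mathbb E\min(|\rho_Z|,|\sigma_Z|)\ge\frac{rt(r+t)}{1+rt}, \tag{14}$$
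*then every zero-error scheme satisfies (7). Hence $R^*=H(X_\phi)+H(Y_\phi)$.*

Condition (14) holds whenever $X_\phi$ and $Y_\phi$ are nonnegatively correlated. In that case its left side is at least $\mathbb E|\rho_Z\sigma_Z|\ge rt$, while $r+t\le1+rt$.

Lemma 1 also gives a bound for every source. Let $B$ be the indicator of $|\rho_Z|<|\sigma_Z|$. Define the *sorted source* by $(\tilde X,\tilde Y)=(X,Y)$ if $B=0$, and $(\tilde X,\tilde Y)=(Y,X)$ if $B=1$. The sorted source is ordered, so Theorem 1 gives its optimal sum-rate $\tilde R$.

**Theorem 3.** *For all binary $X,Y$ and finite-valued $Z$ with $X-Z-Y$,*
$$\tilde R\le R^*\le\tilde R+H(B).$$

Some hypothesis is needed for a shift scheme to be optimal, and (14) cannot simply be deleted.

**Proposition 1.** *(a) There is a source with binary $Z$ for which both inequalities in (2) are strict for every $\phi$, the second for all large odd $n$.*

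*(b) There is a concordant source with binary $Z$ for which $R^*<H(X_\phi)+H(Y_\phi)$ for every $\phi$.*

**Proof of Theorem 2.** As before we take $\phi\equiv0$, so that $\rho_z,\sigma_z\ge0$. By symmetry we assume $r\ge t$. We also assume $\sigma_z>\rho_z$ for some $z$, since otherwise Theorem 1 applies.

The difficulty is that, given $S=1$, the likelier value of $X$ now depends on $Z$. One preliminary use of Lemma 2, in which the two copies may have different sums, removes this dependence.

*i. Parameters.* We treat both parts together, with
$$
\begin{aligned}
&\text{(a)}\quad \nu_z\triangleq\rho_z\sigma_z, &&\tau\triangleq\mathbb E[\rho_Z\sigma_Z];\\
&\text{(b)}\quad \nu_z\triangleq\min(\rho_z,\sigma_z), &&\tau\triangleq rt.
\end{aligned}
$$
Let $\nu\triangleq\mathbb E\,\nu_Z$. In both cases $0\le\tau<1$, $\nu<t$, and $1-r-t+\tau\ge0$. Define
$$\beta_0\triangleq\frac{r+t}{1+\tau}\le1,\qquad\beta_1\triangleq\frac{r-t}{1-\tau}\ge0.$$
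We have $\nu\ge\tau\beta_0$. In case (a) this holds because $\nu=\tau$, and in case (b) it is (14). Therefore
$$\tfrac12(1-\tau)(\beta_0-\beta_1)=t-\tau\beta_0\ge t-\nu>0.$$
It follows that $\beta_0>\beta_1$, and that the numbers
$$\mu\triangleq\frac{2(t-\nu)}{\beta_0-\beta_1},\qquad\mu_0\triangleq\frac{1+\tau-\mu}2,\qquad\mu_1\triangleq\frac{1-\tau-\mu}2$$
are nonnegative. They sum to one and satisfy
$$\mu_0\beta_0-\mu_1\beta_1=\nu. \tag{15}$$

*ii. The coupling.* Given $Z=z$, let $J=J_1J_2$ take the values $00,01,10,11$ with respective probabilities
$$\nu_z,\qquad\rho_z-\nu_z,\qquad\sigma_z-\nu_z,\qquad1-\rho_z-\sigma_z+\nu_z.$$
All further variables are generated from $J$, with no other dependence on $Z$. Draw bits $G$ and $S$ so that $(G,S,J)$ has the joint law
$$
\begin{array}{c|cccc}
(G,S) & J=00 & J=01 & J=10 & J=11\\ \hline
(0,0) & \nu & \mu_1\beta_1 & 0 & \mu_0(1-\beta_0)\\
(0,1) & 0 & \mu_1\beta_1 & 0 & \mu_1(1-\beta_1)\\
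(1,0) & 0 & \frac\mu4(\beta_0+\beta_1) & \frac\mu4(\beta_0-\beta_1) & \frac\mu2(1-\beta_0)\\
(1,1) & 0 & \frac\mu4(\beta_0+\beta_1) & \frac\mu4(\beta_0-\beta_1) & \frac\mu2(1-\beta_0)
\end{array}
$$
By (15), the rows sum to $\mu_0,\mu_1,\mu/2,\mu/2$. The first three columns sum to $\nu$, $r-\nu$, and $t-\nu$, so the table agrees with the law of $J$.

Set $X=0$ if $J_1=0$, set $X=S$ if $J=10$, and let $X$ be a fresh fair bit if $J=11$. Set $Y=X\oplus S$.

The bit $S$ is fair given $J=01$ and given $J=10$. Hence, given $J$, the bit $X$ is zero if $J_1=0$ and fair if $J_1=1$, and likewise for $Y$ and $J_2$. Since $P(J_1=0|z)=\rho_z$ and $P(J_2=0|z)=\sigma_z$, the triple $(X,Y,Z)$ is a coupling. The bias of $S$ is $\mu_0-\mu_1=\tau$. This identifies the coupling in each case.

- In case (a), the event $J=00$ already contributes $\nu=\tau$ to the bias of $S$. So $S$ is fair given $J=11$, and $X$ and $Y$ are then independent fair bits. Since $J_1$ and $J_2$ are independent given $Z$, the coupling is the source itself.
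- In case (b), the bias of $X\oplus Y$ is the product of the biases of $X$ and $Y$. So $X$ and $Y$ are independent.

By (8), both parts will follow once we show that
$$H(M|\mathbf S)\ge nH(X|S). \tag{16}$$
From the table and (15), the bias of $X$ given $(G,S)=(g,s)$ is $\beta_s$. In particular, $H(X|G,S)=H(X|S)$.

*iii. The second copy.* Set $W=0$ if $J_1=0$, and $W=1$ if $J=10$. If $J=11$, draw $W$ independently of $X$, with bias $-\beta_0$ in the first row of the table and bias $-\beta_1$ in the other rows. Define
$$S'\triangleq S\oplus G,\qquad X'\triangleq X\oplus W,\qquad Y'\triangleq X'\oplus S'.$$
The last two rows of the table are equal, and $J=10$ occurs only when $G=1$. So $(Z,G,X',Y')$ has the same law as $(Z,G,X,Y)$. Also, $(G,S)$ and $(G,S')$ determine each other.

In the four rows, $W$ has conditional biases
$$\beta_0^2,\qquad\beta_1^2,\qquad\beta_0\beta_1,\qquad\beta_0\beta_1.$$
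For example, the bias in the third row is $\beta_1-(1-\beta_0)\beta_1$. In each row this is the product of the biases of $X$ and $X'$. Thus $X$ and $X'$ are independent given $(G,S)$, and
$$H(W|G,S)+H(X|G,S,W)=H(X,X'|G,S)=2H(X|S). \tag{17}$$

*iv. Conclusion.* Let $K\triangleq(G,S,W)$ and $E\triangleq X\oplus WS$. If $J\ne11$, then $E=0$. If $J=11$, then $E$ is fair given $(Z,K)$. Hence $P(E=1|Z,K)\le1/2$, and $H(E|K)=H(X|K)$. We obtain
$$
\begin{aligned}
2H(M|\mathbf S)&\overset{(\mathrm{i})}\ge H(M|\mathbf G,\mathbf S)+H(M'|\mathbf G,\mathbf S)\\
&\overset{(\mathrm{ii})}\ge nH(W|G,S)+H(M|\mathbf K)\\
&\overset{(\mathrm{iii})}\ge nH(W|G,S)+nH(X|G,S,W).
\end{aligned}
$$
Step (i) uses $H(M'|\mathbf G,\mathbf S)=H(M'|\mathbf G,\mathbf S')=H(M|\mathbf G,\mathbf S)$. Step (ii) is Lemma 2, and step (iii) is Lemma 1. Together with (17), this proves (16). ∎

**Proof of Theorem 3.** Let $\phi(z)$ be a most likely value of $\tilde X$ given $Z=z$. By part ii of the proof of Theorem 1, the sorted source has a coupling under which $\tilde X_\phi$ and $\tilde Y_\phi$ are independent. Exchanging the bits back when $B=1$ gives a coupling of the original source with the same $S$.

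The residual $\tilde X_\phi=X\oplus BS\oplus\phi(Z)$ has the form $X\oplus f(Z,S)$. By part i of the same proof, $P(\tilde X_\phi=1|Z,S)\le1/2$. Lemma 1 and (8) give
$$H(M_1)+H(M_2)\ge nH(S)+nH(\tilde X_\phi|S)=nH(\tilde X_\phi,\tilde Y_\phi)=n\tilde R.$$

For the upper bound, transmitter 1 sends $\mathbf B$, and each transmitter sends its residual with a Shannon code conditioned on $\mathbf B$. A length header of $O(\log n)$ bits makes each code prefix-free. The sum-rate is
$$H(B)+H(X_\phi|B)+H(Y_\phi|B)=H(B)+H(\tilde X_\phi|B)+H(\tilde Y_\phi|B),$$
which is at most $H(B)+\tilde R$. ∎

**Proof of Proposition 1.** For binary $Z$, the only shifts up to complementation are $\phi\equiv0$ and $\phi(z)=z$.

*(a)* Let $Z$ be fair. If $Z=0$, let $Y=0$ and $X\sim\mathrm{Bernoulli}(1/4)$. If $Z=1$, let $X=0$ and $Y\sim\mathrm{Bernoulli}(3/4)$.

If $P(Z=0)$ were $q$, the two shifts would have sum-rates $F(q)$ and $F(1-q)$, and joint entropies $F_0(q)$ and $F_0(1-q)$, where
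$$F(q)=h_b\!\left(\tfrac q4\right)+h_b\!\left(\tfrac{3(1-q)}4\right),\qquad F_0(q)=H\!\left(\tfrac{1+2q}4,\tfrac q4,\tfrac{3(1-q)}4\right).$$
Both derivatives are positive at $q=1/2$:
$$F'(\tfrac12)=\tfrac14\log\tfrac{189}{125},\qquad F_0'(\tfrac12)=\tfrac34\log3-1.$$

For odd $n$, let $U$ be the majority value of $\mathbf Z$. Use $\phi\equiv0$ on the whole block if $U=1$, and $\phi(z)=z$ if $U=0$. This scheme is zero-error. We have $P(Z_i=U|U)=\frac12+\eta_n$, where
$$\eta_n=2^{-n}\binom{n-1}{(n-1)/2}\sim(2\pi n)^{-1/2}.$$
Conditioning on $U$ and using subadditivity gives
$$H(M_1)+H(M_2)\le2+nF(\tfrac12-\eta_n),\qquad H(M)\le1+nF_0(\tfrac12-\eta_n).$$
For large $n$, these are below $nF(\frac12)$ and $nF_0(\frac12)$ by order $\sqrt n$. Repeating one such scheme over many blocks gives $R^*<F(\frac12)$. The claim about $\Delta_n$ follows from (1).

*(b)* Take the example of [6, Sec. III] with $Z$ fair and both bits complemented. If $Z=0$, then $X$ is fair and $Y=0$. If $Z=1$, the roles are exchanged. This source is concordant, and both shifts have sum-rate $2h_b(1/4)$.

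Fix a binary matrix $A$ with $n$ columns and $\lceil(3/4+\varepsilon)n\rceil$ rows. Transmitter 1 sends $\mathbf x$. It appends $\mathbf z$ if the columns indexed by $\{i:x_i=0\}$ are linearly dependent. Transmitter 2 sends $A\mathbf y$, unless the columns indexed by $\{i:z_i=1\}$ are dependent, in which case it sends $\mathbf y$. Each transmitter flags its choice with one bit.

Since $\mathbf y$ is supported on $\{i:z_i=1\}\subseteq\{i:x_i=0\}$, the receiver always recovers $\mathbf y$. For a uniformly random $A$, the columns indexed by $\{i:x_i=0\}$ are independent with probability tending to one, and then neither exception occurs. Fixing good matrices and letting $\varepsilon\to0$ gives
$$R^*\le h_b(1/4)+3/4<2h_b(1/4). \qquad∎$$

## References

[1] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, no. 2, 1979.

[2] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

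[3] R. Ahlswede and T. S. Han, "On source coding with side information via a multiple-access channel and related problems in multi-user information theory," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, 1983.

[4] C. Nair and Y. N. Wang, "On optimal weighted-sum rates for the modulo sum problem," in *Proc. IEEE Int. Symp. Inf. Theory*, 2020.

[5] Y. Tsujino and S. Watanabe, "The condition for structured coding to improve random coding in the binary modulo-sum problem," arXiv:2606.25570, 2026.

[6] M. Sefidgaran and A. Tchamkerten, "Zero-error sum modulo two with a common observation," in *Proc. 2020 IEEE Inf. Theory Workshop*, 2021. arXiv:2102.00697.

[7] A. Tripathy and A. Ramamoorthy, "Zero-error function computation on a directed acyclic network," arXiv:1805.03730, 2018.

[8] R. Zhang, J. Yang, and X. Guang, "Asymmetric zero-error distributed function compression: A set-theoretic approach," arXiv:2612.16398, 2026.

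[9] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

[10] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, no. 2, 2025.
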